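# Maximal safe sets of integrator chains under bounding box constraints are semialgebraic only up to order three

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a double integrator, one robust control barrier function per wall describes all states from which a bounding box constraint on the position can be kept. We determine the orders for which an exact description by finitely many algebraic barrier functions exists. The system is a chain of $n$ integrators with a two-sided bound on the position only, a symmetric input bound, and a smaller symmetric bound on the input disturbance. For all values of these bounds, the maximal safe set is semialgebraic if and only if $n\le3$. From order four on, every finite family of semialgebraic barrier functions that certifies safety therefore discards an open set of safe states. For $n\ge8$ the maximal safe set is not definable in any o-minimal structure, so exponentials and logarithms do not help either.

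## I. Introduction

Control barrier functions (CBFs) enforce a constraint by keeping the state in an invariant set given by explicit inequalities [1]. When inputs are limited, this set should be as large as the actuators allow. For an integrator chain facing a single wall, a state is safe exactly when full braking avoids the wall, which is a sign condition on one polynomial. This observation underlies the robust control barrier functions (RCBFs) of [2], and root analysis gives analytical invariant sets up to order four in [3]. The reachable sets of integrator chains without walls are also semialgebraic [4].

Opposite walls interact, because braking for one of them accelerates the system toward the other. Spiller, Isbono and Schitz [5] give parameters for which the two RCBFs of a bounding box are mutually feasible at order two. With fixed walls and symmetric bounds, their set is the maximal safe set. Compatibility at any relative degree is proved in [6], without input bounds. Input bounds are treated in [7] for second-order systems and in [8] for linear systems, and [9] removes conflicts by adding further barrier functions. These works leave open whether finitely many barrier functions can recover all safe states at higher order. Order four is of particular interest, since it governs the position of a quadrotor [3].

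This paper answers the question for a position corridor with symmetric input and disturbance bounds. Finitely many semialgebraic inequalities suffice for $n\le3$ and for no $n\ge4$. The obstruction is a periodic motion that grazes the two walls in turn. It differs from the chattering found in [10], which position bounds do not cause.

The periodic motion is the Euler spline of the Landau–Kolmogorov problem. Schoenberg and Cavaretta [11] solved that problem on the half-line, where the extremal functions are explicit for $n=2,3$ (see [12]). Certifying extremality by a decaying spline is an idea from this literature [13], [14]. We also borrow Skolem's $p$-adic method, in the form due to Bell and Poonen [15].

Section II collects the tools. Section III proves the classification, Section IV works out order four, and Section V concludes.

## II. Background

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients. A function is semialgebraic if its graph is. This includes all functions built from polynomials, quotients, roots, absolute values, minima and maxima.

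An *o-minimal structure* is a class of sets, called definable, that contains the semialgebraic sets and is closed under products, Boolean operations and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Examples are the semialgebraic sets, the structure $\mathbb R_{\rm an}$ generated by analytic functions on compact boxes, and $\mathbb R_{\rm an,exp}$, which adds $\exp$ and $\log$. A definable function of one variable is $C^1$ except at finitely many points. In $\mathbb R_{\rm an}$ it is, as $\delta\downarrow0$, either eventually zero or asymptotic to $c\delta^q$ with $c\ne0$ [16].

A *spline* of degree $N$ is a $C^{N-1}$ piecewise polynomial of degree at most $N$. For $\lambda>0$ define $P_N$ by
$$\frac{e^{tz}}{e^{2z}+\lambda}=\sum_{N\ge0}P_N(t;\lambda)\frac{z^N}{N!}.$$
The generating function gives
$$P_N(t+2)+\lambda P_N(t)=t^N,\qquad P_N'=NP_{N-1},\qquad P_{N+1}=(t-2)P_N-2\lambda\,\partial_\lambda P_N.\tag{1}$$
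Let $S_{N,\lambda}$ equal $P_N$ on $[0,2]$ and satisfy $S(t+2)=-\lambda S(t)$. Up to a factor, it is the only spline of degree $N$ with knots in $2\mathbb Z$ that satisfies this relation.

**Theorem 1** ([13], Euler–Frobenius polynomials). *For odd $N$, the function $\lambda\mapsto P_N(1;\lambda)$ has exactly $N$ positive zeros. For even $N\ge2$, the function $\lambda\mapsto P_N(0;\lambda)$ has exactly $N-1$. In both cases the zeros are simple and are permuted by $\lambda\mapsto1/\lambda$.*

**Theorem 2** ([15, Theorem 1 and its proof]). *Let $\ell$ be a prime and $\Psi$ an analytic self-map of the closed unit polydisc over $\mathbb C_\ell$ with $\|\Psi-\mathrm{id}\|\le\ell^{-c}$, where $c>1/(\ell-1)$. Then $\Delta\varphi=\varphi\circ\Psi-\varphi$ has norm at most $\ell^{-c}$. The series $\sum_j\binom kj\Delta^j(\mathrm{id})$ is jointly analytic in the point and in $|k|\le1$, and equals $\Psi^k$ for $k=0,1,2,\dots$*

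We also use the stable manifold theorem. Let $0<\rho<1$, and suppose that no eigenvalue of an analytic map at a fixed point has modulus $\rho$. Then there is a local forward invariant analytic manifold tangent to the spectral subspace for $|\lambda|<\rho$, and its orbits converge at least like $\rho^k$. The proof by the implicit function theorem in a sequence space [17] does not require the map to be invertible.

## III. Main Results

Consider the system
$$y^{(n)}=u+w,\qquad |u|\le u_{\max},\qquad |w|\le w_{\max},\tag{2}$$
with state $x=(y,\dot y,\dots,y^{(n-1)})$ and constraint
$$l_{lb}\le y\le l_{ub}.\tag{3}$$
The walls $l_{lb}<l_{ub}$ are constant, and $v_{\max}=u_{\max}-w_{\max}>0$. The case $w_{\max}=0$ is allowed.

The *maximal safe set* $\mathcal K$ consists of the initial states from which, for every disturbance signal, some input keeps (3) for all $t\ge0$. It contains every subset of (3) that any controller renders robustly forward invariant. Call a function $z$ on a half-line *admissible* if it satisfies (3) and $z^{(n-1)}$ is Lipschitz with $|z^{(n)}|\le v_{\max}$. By the Landau–Kolmogorov inequality, its derivatives up to order $n$ are bounded by constants independent of $z$.

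**Lemma 3** (Elimination of the disturbance). *$\mathcal K$ is the set of initial states of admissible functions. It is compact and convex, and has nonempty interior.*

*Proof.* If $z$ is admissible, the input $u=z^{(n)}-w$ reproduces it.

Conversely, let $x\in\mathcal K$ and $w_0=0$. Choose a safe input $u_k$ against $w_k$ and put $w_{k+1}=-(w_{\max}/u_{\max})u_k$. The average of the first $N$ trajectories satisfies (3), and its $n$-th derivative is bounded by $v_{\max}+w_{\max}/N$. A locally uniform limit of these averages is admissible.

The same compactness argument shows that $\mathcal K$ is closed. Convexity is clear, and controllability makes the rest state at the centre an interior point. ∎

In Lemmas 4–7, let $n\ge4$ and $m=\lfloor(n-2)/2\rfloor$. Put $a_*=1$ for even $n$ and $a_*=0$ for odd $n$. By Theorem 1, $S_{n-1,\lambda}(a_*)$ vanishes exactly at numbers
$$1=\lambda_0>\lambda_1>\dots>\lambda_m>0$$
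and at their reciprocals.

**Lemma 4** (Signs). *For $N\ge1$, $S_{N,\lambda}$ has exactly one zero in each interval $[t,t+2)$, and this zero is simple. The jump of $S_{N,\lambda}^{(N)}$ at $0$ is positive. The numbers $S'_{n-1,\lambda_j}(a_*)$, $j=0,\dots,m$, alternate in sign.*

*Proof.* The spline changes sign over each period. The first claim is clear for $N=1$, and follows inductively from $S_{N,\lambda}'=NS_{N-1,\lambda}$ and Rolle's theorem. By (1), the pieces on the two sides of $0$ differ by $t^N/\lambda$.

By the first claim, a zero of $S_{n-1,\lambda}$ is a local maximum of $|S_{n,\lambda}|$. So $P_n$ and $P_{n-1}'$ have opposite signs at $(a_*;\lambda_j)$. By (1), $P_{n-1}'$ has the sign of $\partial_\lambda P_{n-1}$ there. This sign alternates along consecutive simple zeros. ∎

Let $E(t)=2P_n(t+1;1)$. This monic polynomial has the parity of $n$ and satisfies $E(t+1)+E(t-1)=2t^n$. Hence $E'(1-a_*)=0$. Put
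$$\eta=E(1-a_*),\qquad p_*(t)=E(t+1-a_*)-\eta.$$
Lemma 4 gives $\eta\ne0$ and $p_*''(0)\ne0$. Shifting $y$ and scaling $y$ and $t$ changes the state by an invertible affine map. We may therefore assume that **the walls are $\pm\eta$ and $v_{\max}=n!$**.

Let $\mathcal P$ be the affine space of polynomials $t^n+\beta_{n-1}t^{n-1}+\dots+\beta_2t^2$. For $p\in\mathcal P$, the arc $\eta+p(t)$ touches a wall at $t=0$. Reverse the input at time $a$, and require the new arc to be $-(\eta+p^+(t-\tau))$ with $p^+\in\mathcal P$. This means
$$p(t)+p^+(t-\tau)=2(t-a)^n-2\eta.\tag{4}$$
With $b=\tau-a$ and $Q=p+2\eta$, the condition $p^+\in\mathcal P$ reads
$$Q(\tau)=2b^n,\qquad Q'(\tau)=2nb^{n-1}.\tag{5}$$
One solution is $p=p^+=p_*$, $a=a_*$, $\tau=2$. There the Jacobian of (5) in $(a,\tau)$ is $\pm2nb^{n-1}p_*''(0)\ne0$. So $a(p)$, $\tau(p)$ and the *crossing map* $\Phi(p)=p^+$ are analytic near $p_*$, with rational Taylor coefficients.

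For an orbit $p_k=\Phi^k(p)$, put $a_k=a(p_k)$. Define the contact times by $t_0=0$, $t_{k+1}=t_k+\tau(p_k)$, and the switching times by $s_k=t_k+a_k$. With $s_{-1}=-\infty$, let
$$y_p(t)=(-1)^k\big(\eta+p_k(t-t_k)\big),\qquad s_{k-1}\le t\le s_k.$$
The function $y_*=y_{p_*}$ is the Euler spline. By Lemma 4, it moves strictly monotonically between the walls and touches them at $t=2k$ with $y_*''\neq0$.

**Lemma 5** (Linearization). *The eigenvalues of $D\Phi(p_*)$ are $\lambda_1^{\pm1},\dots,\lambda_m^{\pm1}$ and, for odd $n$, also $0$ with eigenvector $t^{n-1}$. On the eigenvector for $\lambda_1$ we have $d\tau\ne0$ and, for odd $n$, $da\ne0$.*

*Proof.* Let $\mathcal V$ be the space of polynomials $q$ of degree less than $n$ with $q(0)=0$. For $p$ near $p_*$ define
$$(\mathcal L_pq)(t-\tau)=-q(t)-c(q)(t-a)^{n-1},\tag{6}$$
where $c(q)$ is chosen so that $\mathcal L_pq\in\mathcal V$. Differentiating (4) in $t$, and then in a direction $\dot p$, gives
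$$\mathcal L_pp'=(p^+)',\quad c(p')=-2n,\qquad \mathcal L_p\dot p=D\Phi\,\dot p-d\tau(\dot p)\,(p^+)',\quad c(\dot p)=2n\,da(\dot p).$$
Thus $D\Phi$ is the map induced by $\mathcal L_p$ on $\mathcal V/\mathbb Rp'$, which we identify with the tangent space of $\mathcal P$.

At $p_*$, take $\lambda=\lambda_j^{\pm1}$ with $0\le j\le m$. The piece $q$ of $S_{n-1,\lambda}(t-a_*)$ on $[a_*-2,a_*]$ is an eigenvector of (6) with eigenvalue $\lambda$. For odd $n$, also $\mathcal L_{p_*}t^{n-1}=0$. These are $n-1=\dim\mathcal V$ distinct eigenvalues, and $1$ belongs to $p_*'$.

For such a piece $q$, put $\kappa=q'(0)/p_*''(0)\neq0$. On $\dot p=q-\kappa p_*'$ we get
$$d\tau=(1-\lambda)\kappa,\qquad da=\frac{c(q)}{2n}+\kappa.$$
For $\lambda=1$ we have $\dot p=0$, so the two terms of $da$ have opposite signs. For odd $n$, Lemma 4 then shows that they have the same sign at $\lambda_1$. ∎

Let $W$ be the local stable manifold of $p_*$. A *conormal* at $p\in W$ is a linear functional on the tangent space of $\mathcal P$ that vanishes on $T_pW$.

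For a spline $\psi$ of degree $n-1$ with knots $t_k$, put
$$J_t(d)=\sum_{i=0}^{n-1}(-1)^i\psi^{(i)}(t+)\,d^{(n-1-i)}(t),\qquad c_k=(-1)^{n-1}\big[\psi^{(n-1)}\big]_{t_k-}^{t_k+}.$$
Between knots, $J_t(d)$ has derivative $\psi d^{(n)}$, and at $t_k$ it jumps by $c_kd(t_k)$. If $\psi$ decays exponentially and $y,z$ have bounded derivatives of orders $0,\dots,n$, it follows that
$$J_t(z-y)=\int_t^\infty\psi\,(y-z)^{(n)}+\sum_{t_k>t}c_k\,(y-z)(t_k).\tag{7}$$

Let $\psi_j$ be a multiple of $S_{n-1,\lambda_j}$. It changes sign exactly at the switches of $y_*$, and it can be normalized so that
$$\psi_j\,y_*^{(n)}\ge0,\qquad c_k(\psi_j)\,y_*(2k)=(-1)^{j-1}\lambda_j^k.\tag{8}$$
Indeed, for $j=0$ the function $J_t(y_*)$ is periodic and increases between knots, so its jumps are negative. Lemma 4 gives the signs for the other $j$.

**Lemma 6** (Certificates along $W$). *There is a conormal $\nu_*$ at $p_*$ with the following property. Let $W$ be small, and let $\nu$ be a conormal at $p\in W$ close to $\nu_*$. Then there is a spline $\psi$ of degree $n-1$ with knots $t_k$ such that:*

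1. *$J_0=\nu$ on the tangent space of $\mathcal P$, and the first piece of $\psi$ is analytic in $(p,\nu)$.*
2. *The polynomial that represents $\psi$ on $[t_k,t_{k+1}]$ vanishes at $s_k$.*
3. *In the variable $t-t_k$, this polynomial is $(-1)^k\rho_k$ times a polynomial close to the first piece of $\psi_1$. Here $\rho_k>0$, and $\rho_{k+1}/\rho_k$ is close to $\lambda_1$.*

*The errors in 3 tend to zero uniformly in $k$ as $(p,\nu)\to(p_*,\nu_*)$. In particular, $(-1)^k\eta c_k$ is positive and comparable to $\rho_k$ for $k\geq1$.*

*Proof.* $D\Phi$ is invertible on the normal spaces of $W$. So $\nu_0=\nu$ determines conormals $\nu_k$ at $p_k$ with $\nu_k=\nu_{k+1}\circ D\Phi(p_k)$. At $p_*$, the map $\nu_k\mapsto\nu_{k+1}$ has eigenvalues $\lambda_1,\dots,\lambda_m$. Let $\nu_*$ be an eigenvector for $\lambda_1$. Its direction is attracting, so the direction of $\nu_k$ stays close to it and $\|\nu_{k+1}\|/\|\nu_k\|$ stays close to $\lambda_1$.

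On polynomials of degree less than $n$, consider the pairing $\langle\chi,q\rangle=\sum_i(-1)^i\chi^{(i)}q^{(n-1-i)}$. It is constant in $t$, nondegenerate and translation invariant, and
$$\langle\chi,(t-a)^{n-1}\rangle=(n-1)!\,\chi(a).$$
Regard $\nu_k$ as a functional on $\mathcal V$ that kills $p_k'$. Then $\nu_k=\langle\chi_k,\cdot\rangle$, where $\chi_k$ is unique modulo $t^{n-1}$. Since $b\ne0$, we can fix the free coefficient by requiring $\chi_{k+1}(s_k-t_{k+1})=0$. Put
$$\psi(t)=(-1)^{k+1}\chi_{k+1}(t-t_{k+1})\quad\text{on }[t_k,t_{k+1}].$$
By (6), $\nu_k(q)=\nu_{k+1}(\mathcal L_{p_k}q)=\langle-\chi_{k+1}(\cdot-\tau(p_k)),q\rangle$. Hence adjacent pieces differ by a multiple of $(t-t_k)^{n-1}$, and $J_0=\nu$. This proves 1 and 2.

At $(p_*,\nu_*)$ we have $\psi(t+2)=-\lambda_1\psi(t)$, so $\psi=\psi_1$ after scaling $\nu_*$. Claim 3 follows by continuity, with $\rho_k=\|\nu_k\|/\|\nu_*\|$. The sign of $c_k$ follows from (8). ∎

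Eliminating $b$ from (5) gives
$$G_p(\tau):=2Q(\tau)^{n-1}-\big(Q'(\tau)/n\big)^n=0.\tag{9}$$
The polynomial $G_p$ is monic of degree $n(n-1)$.

**Lemma 7** (Irreducibility). *Let $n\in\{4,6\}$ and $F=\mathbb Q(\lambda_1,\dots,\lambda_m)$. Then $G_{p_*}(\tau)/(\tau^2-4)$ is irreducible over $F$, and $Q$ vanishes at no root of $G_{p_*}$.*

*Proof.* **Order four.** Here $E=t^4-6t^2+5$ and $\eta=5$. Also $\lambda_1^2-22\lambda_1+1=0$, so $F=\mathbb Q(\sqrt{30})$. With $Y=\tau^2-3$ we have $Q=Y^2+1$ and
$$G_{p_*}=2(Y^2+1)^3-(Y+3)^2Y^4=(Y-1)f(Y),$$
$$f=Y^5-5Y^4-8Y^3-8Y^2-2Y-2.$$
The Newton polygon at $2$ gives an irreducible quartic factor over $\mathbb Q_2$, and none of $\pm1,\pm2$ is a root. So $f$ is irreducible over $\mathbb Q$, and over $F$ because its degree is odd. The norm of $Y+3$ is $-f(-3)=500$, which is not a square in $F$. Hence $f(\tau^2-3)$ is irreducible over $F$.

**Order six.** Here $E=t^6-15t^4+75t^2-61$ and $\eta=-61$. The numbers $\lambda_1^{\pm1},\lambda_2^{\pm1}$ are the roots of
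$$\lambda^4-236\lambda^3+1446\lambda^2-236\lambda+1.$$
Thus $\lambda_j+\lambda_j^{-1}=118\pm8\sqrt{195}$ and $\prod_j(\lambda_j-\lambda_j^{-1})^2=2^{10}\cdot1830$. The field $F$ is Galois, with group contained in the dihedral group of order eight. Its quadratic subfields are therefore generated by $\sqrt{195}$, $\sqrt{1830}$ and $\sqrt{1586}$. Every subfield other than $\mathbb Q$ contains one of them.

With $Y=\tau^2-5$ we have $Q=Y^3+3$ and $G_{p_*}=2(Y^3+3)^5-(Y+5)^3Y^{12}=(Y+1)f(Y)$, where
$$(Y+1)f=Y^{15}-15Y^{14}-75Y^{13}-95Y^{12}+180Y^9+540Y^6+810Y^3+486.$$
In particular, $f(0)=486$, $f(1)=916$, $f(-1)=1200$ and $f\equiv Y^{12}(Y+1)^2\pmod 6$.

Twelve roots of $f$ have valuation $1/12$ at $2$, and twelve have valuation $5/12$ at $3$. Each group forms an irreducible local factor. If $f$ were reducible over $\mathbb Q$, it would therefore have a monic factor $q$ of degree at most two with $q(0)$ prime to $6$. As $q(0)$ divides $486$, we get $q(0)=\pm1$. Since $f(\pm1)\ne0$, the factor is quadratic and congruent to $(Y+1)^2$ modulo $6$, so $q(0)=1$. Its cofactor is congruent to $Y^{12}$, which forces $q(-1)\in\{\pm48,\pm240,\pm1200\}$. In no case does $q(1)=4-q(-1)$ divide $916$. So $f$ is irreducible over $\mathbb Q$.

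If a root field of $f$ contains a quadratic field ramified at a prime, then $f$ is a square modulo that prime. This fails at $13$, where $f(0)\equiv5$ is a nonresidue. It fails at $61$, where $-5$ is a root of multiplicity three. Each quadratic subfield of $F$ ramifies at $13$ or $61$. The root field therefore meets $F$ only in $\mathbb Q$, and $f$ is irreducible over $F$. The norm of $Y+5$ is $f(-5)=61\cdot122^4$, which is not a square in $F$. Hence $f(\tau^2-5)$ is irreducible over $F$.

Finally, a common root of $Q$ and $G_{p_*}$ would be a critical point of $Q$. The critical values of $Q$ are $10,1$ for $n=4$ and $-122,3$ for $n=6$. ∎

**Theorem 8** (Exact descriptions of the maximal safe set). *Consider (2)–(3) with $l_{lb}<l_{ub}$ and $u_{\max}>w_{\max}\ge0$.*

1. *$\mathcal K$ is semialgebraic if and only if $n\le3$.*
2. *For odd $n\ge5$, $\mathcal K$ is not definable in $\mathbb R_{\rm an}$.*
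3. *For $n\ge8$, $\mathcal K$ is not definable in any o-minimal structure.*

*Consequently, let $n\ge4$ and let $\mathcal S$ be a subset of (3) described by finitely many semialgebraic barrier functions. If some controller with $|u|\le u_{\max}$ renders $\mathcal S$ forward invariant for all disturbances, then $\mathcal K\setminus\mathcal S$ has nonempty interior. For $n\ge8$, the same holds whenever $\mathcal S$ is definable in an o-minimal structure.*

*Proof.* Parts A, B and C treat $n\le3$, $n\ge8$ and odd $n\ge5$. Parts D–F treat $n=4,6$, and Part G proves the consequence.

### A. Orders up to three

For $n=1$, $\mathcal K$ is an interval. Let $n\in\{2,3\}$. The set
$$Z=\{x\in\mathcal K: x_1\in\{l_{lb},l_{ub}\},\ x_2=0\}$$
is a union of two convex sets of dimension at most one, so it is semialgebraic. Let $\mathcal R\subset\mathcal K$ consist of the states that can be steered into $Z$, within (3), by an input $\pm v_{\max}$ with at most $n-1$ switches. This set is semialgebraic and contains $Z$. We show that it contains every extreme point $x$ of $\mathcal K$.

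Let $x\notin Z$, let $z$ be admissible from $x$, and let $T\le\infty$ be the first time at which its state is in $Z$. For $0<T'<T$, let $A$ be the convex set of initial states from which the state of $z$ at $T'$ can be reached at time $T'$. Here inputs are bounded by $v_{\max}$ and the walls are ignored.

Suppose that $x$ is interior to $A$. Mix $z$, with a small weight, with trajectories starting at $x\pm\epsilon e_n\in A$. Both mixtures are admissible, because $z$ avoids the walls on $(0,T']$ and moves strictly inward if it starts on a wall. This contradicts extremality.

So $x\in\partial A$, and $z^{(n)}$ maximizes $\int_0^{T'}qv$ over $|v|\le v_{\max}$ for a nonzero polynomial $q$ of degree less than $n$. As $T'$ is arbitrary, $z^{(n)}=\pm v_{\max}$ with at most $n-1$ switches on $[0,T)$. Since $z$ is bounded, $T<\infty$ and $x\in\mathcal R$.

Thus $\mathcal K=\operatorname{conv}\mathcal R$, which is semialgebraic by Carathéodory's theorem.

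### B. Orders from eight on

Here $m\ge3$. For $\alpha_2,\alpha_3\ge0$ put $\psi=\psi_1+\alpha_2\psi_2+\alpha_3\psi_3$. We claim that $J_{1/2}(z-y_*)\ge0$ for all admissible $z$ on $[1/2,\infty)$ if and only if
$$c_ky_*(2k)=\lambda_1^k-\alpha_2\lambda_2^k+\alpha_3\lambda_3^k\ge0\qquad\text{for all }k\ge1.\tag{10}$$
Sufficiency follows from (7) and (8).

For necessity, fix $k$ and let $\hat s_j$ be the first switch strictly after $2j$. By solving a triangular system, choose $\zeta(t)=\sum_{j=1}^k\zeta_j(\hat s_j-t)_+^{n-1}$ with $\zeta(2k)=-y_*(2k)$ and $\zeta(2j)=0$ for all other $j\ge1$.

Moving a switch from $s$ to $s+\sigma$, while keeping the later part of the trajectory, adds
$$\pm2\big[(s+\sigma-t)_+^n-(s-t)_+^n\big]=\pm2n\sigma(s-t)_+^{n-1}+O(\sigma^2).\tag{11}$$
Moving $\hat s_1,\dots,\hat s_k$ therefore gives $z=y_*+\epsilon\zeta+O(\epsilon^2)$ in $C^2$, with $|z^{(n)}|=n!$. The contacts are nondegenerate, so $|z|\le|\eta|+O(\epsilon^2)$ as $\epsilon\downarrow0$. Multiplication by $1-O(\epsilon^2)$ makes $z$ admissible. Since $\psi$ vanishes at the switches, (7) gives $J_{1/2}(z-y_*)=\epsilon c_ky_*(2k)+O(\epsilon^2)$. This proves the claim.

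If $\mathcal K$ were definable, so would be the set (10), and hence its upper boundary
$$\alpha_2=\min_{k\ge1}\big[(\lambda_1/\lambda_2)^k+\alpha_3(\lambda_3/\lambda_2)^k\big],\qquad\alpha_3\ge0.$$
The intercepts tend to infinity, so the minimum is locally finite. The slopes strictly decrease, so no line is minimal for all large $\alpha_3$. This function has infinitely many corners, a contradiction.

### C. Odd orders

Let $n\ge5$ be odd, and fix $0<\theta_1<\lambda_1<\theta_2<1$. Since $a_*=0$, a switch may now fall just before its contact time. By (4),
$$y_p(t_k)=(-1)^k(\eta-2r_k^n),\qquad y_p'(t_k)=O(r_k^{n-1}),\qquad r_k=\max(-a_k,0).\tag{12}$$
We use these terms to produce a value of the support function of $\mathcal K$ that has no leading power.

*An orbit with positive, rapidly decaying $a_k$.* Let $\Lambda(p)$ be the critical value of $p+2\eta$ near $t=-2$. Then $\Lambda(p_*)=0$ and $d\Lambda(q)=q(-2)$. Evaluating (4) and its derivative at $t=0$ gives
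$$\Lambda(\Phi(p))=-2a^n+O(a^{2n-2}).$$
On the eigenvector $t^{n-1}$ we have $da=-1/(2n)$ and $d\Lambda=2^{n-1}$. So $\Lambda\sim-n2^na$ on the invariant curve tangent to this eigenvector, and
$$a_{k+1}\sim a_k^n/(n2^{n-1})$$
along it. Choose $p^0\in W$ on this curve, close to $p_*$, with $a(p^0)>0$. Its $a_k$ are all positive and decay faster than every geometric sequence.

*A perturbation of this orbit.* Choose an analytic curve $p(\delta)\in W$ with $p(0)=p^0$, whose velocity is close to the $\lambda_1$-eigenvector with $da<0$ (Lemma 5). That direction is attracting in the tangent spaces of $W$. Hence, for all $k$ and small $\delta\ge0$,
$$C^{-1}\theta_1^k\le-\partial_\delta a_k\le C\theta_2^k,\qquad r_k\le C\delta\theta_2^k.\tag{13}$$
Choose conormals $\nu(\delta)$ close to $\nu_*$ and analytic in $\delta$. Let $\psi$ be given by Lemma 6, write $y=y_{p(\delta)}$, and put
$$V(\delta)=\min_{z\text{ admissible on }[1,\infty)}J_1(z-y),\qquad e(\delta)=-2\sum_{k\ge1}(-1)^kc_kr_k^n.$$
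The functional $J_1$ and the state of $y$ at time $1$ are analytic in $\delta$. So $V$ is definable in $\mathbb R_{\rm an}$ if $\mathcal K$ is.

*The size of $e$.* Each fixed $r_k$ vanishes for small $\delta$. By (13) and dominated convergence, $e=o(\delta^n)$.

For a lower bound, note that all terms of $e$ have the same sign. Fix $\kappa>0$ and take $k=\lceil\kappa\log(1/\delta)\rceil$. Then $a_k(0)=o(\delta\theta_1^k)$, so $r_k\ge\delta\theta_1^k/(2C)$ for small $\delta$. Hence $|e|$ is at least a constant times $\delta^n\theta_1^{(n+1)k}$. Since $\kappa$ is arbitrary,
$$e(\delta)=o(\delta^n),\qquad |e(\delta)|/\delta^{n+\gamma}\to\infty\quad\text{for every }\gamma>0.\tag{14}$$

*A lower bound for $V$.* By Lemma 6, $\psi$ has one simple zero near each $s_k$, $k\geq1$, and no others on $[1,\infty)$. This zero equals $s_k$ if $a_k\ge0$, and is within $O(r_k^{n-1})$ of $s_k$ otherwise. So $\psi y^{(n)}\ge0$ outside intervals of length $O(\delta^{n-1})$ on which $\psi=O(\theta_2^k\delta^{n-1})$. From (7) and (12),
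$$V\ge e-O(\delta^{2n-2}).$$

*An upper bound for $V$.* Fix $R>1$ with $\sum_{i\ge1}(3i+3)^{n-1}R^{-i}<1$. This number depends only on $n$, so we may assume that $R|a|^{n-1}<1$ on $W$. Let $M=\lfloor\log(1/\delta)/(2\log R)\rfloor$ and solve
$$\sum_{j=2}^{M+1}\zeta_j(s_j-t_k)_+^{n-1}=2(-1)^kr_k^n,\qquad1\le k\le M.\tag{15}$$
Use the unknowns $R^j\zeta_j$ and multiply row $k$ by $R^{k+1}$. The entry for $j=k+1$ is then close to $2^{n-1}$, and the other entries of the row sum to less than $2$. By diagonal dominance, (15) has a solution with $|\zeta_j|\le CR^{M+1-j}\delta^n$.

Move the switches $s_2,\dots,s_{M+1}$ so that the linear terms in (11) are $\zeta_j(s_j-t)_+^{n-1}$, and call the result $z$. Then $z-y=O(\delta^{n-1/2})$ in $C^2$, and the remainders in (11) sum to $O(\delta^{2n-1})$.

For $k\le M$, (15) cancels the error in (12). For $k>M$, that error is $O(\delta^n\theta_2^M)$, and so is the one remaining linear term $\zeta_{M+1}(a_{M+1})_+^{n-1}$. Hence, for some fixed $\gamma\in(0,1]$ and uniformly in $k\ge1$,
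$$z(t_k)=(-1)^k\eta+O(\delta^{n+\gamma}),\qquad z'(t_k)=O(\delta^{n-1}).$$
The contacts are nondegenerate, so $|z|\le|\eta|+O(\delta^{n+\gamma})$.

In (7), the sum is $e+O(\delta^{n+\gamma})$. The integral is $O(\delta^{2n-2})$, because $\psi=O(\delta^{n-1})$ between the old and new switches. Multiplying $z$ by $1-O(\delta^{n+\gamma})$ makes it admissible and changes $J_1$ by $O(\delta^{n+\gamma})$.

Together, the bounds give $V=e+O(\delta^{n+\gamma})$. By (14), $V$ is neither eventually zero nor asymptotic to a power of $\delta$. So $\mathcal K$ is not definable in $\mathbb R_{\rm an}$.

### D. Orders four and six: two cases

Let $n\in\{4,6\}$, so that $\dim\mathcal P=2m$ and $\dim W=m$. Suppose that $\mathcal K$ is semialgebraic. Then so is the set $D$ of those $p\in\mathcal P$ for which the state of $\eta+p$ at $0$ lies in $\mathcal K$.

For $p\in W$, each crossing of $y_p$ is $C^2$-close to a crossing of $y_*$ and ends tangentially on the walls. Thus $y_p$ is admissible and $p\in D$. The splines of Lemma 6 satisfy $\psi y_p^{(n)}\ge0$ and $c_ky_p(t_k)>0$. By (7), $\nu(q-p)\ge0$ for all $q\in D$ and all $\nu$ in an open set of conormals.

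So $W$ lies in the set of points at which $m$ independent linear functionals attain their minima over $D$. This set is semialgebraic. Its dimension is at most $m$, because those functionals annihilate the tangent space of any smooth stratum. Hence the complex Zariski closure $\mathcal W$ of $W$ is irreducible of dimension $m$.

In eigencoordinates, the Taylor coefficients of $W$ are found recursively by dividing by the nonzero numbers $\lambda_1^{i_1}\cdots\lambda_m^{i_m}-\lambda_j^{-1}$. They lie in $F$. Vanishing on $W$ is therefore a system of $F$-linear conditions on a polynomial, and $\mathcal W$ is defined over $F$. From now on, $\mathcal P$ and $W$ are complexified.

Let $X$ be the variety of all solutions $(p,b,\tau)$ of (5). Put
$$\pi_-(p,b,\tau)=p,\qquad \pi_+(p,b,\tau)=p^+=2(t+b)^n-Q(t+\tau).\tag{16}$$
We need three properties of $X$.

- The map $\pi_-$ is finite, by (5) and (9).
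- The involution $\iota(p,b,\tau)=(p^+,b-\tau,-\tau)$ exchanges $\pi_-$ and $\pi_+$.
- The function $\tau$ has no zero on $X$, since $Q(0)=2\eta\ne0$ and $Q'(0)=0$.

By Lemma 7, $X$ consists of $n(n-1)$ analytic sheets over a neighbourhood of $p_*$. There is one for each root $\tau_i$ of $G_{p_*}$, with $b=nQ(\tau)/Q'(\tau)$. Its Taylor coefficients lie in $\mathbb Q(\tau_i)$, and conjugate roots give conjugate sheets.

Call a sheet *good* if $\pi_+$ maps its part over $W$ into $\mathcal W$. This is a set of formal identities over $F$, so it is preserved by conjugation over $F$. The sheets $\tau_i=\pm2$ represent $\Phi^{\pm1}$ and are good. By Lemma 7, **either these two are the only good sheets, or all sheets are good.**

The variety $\pi_-^{-1}(\mathcal W)$ is cut out of $\mathcal W\times\mathbb C^2$ by two equations and is finite over $\mathcal W$. Each of its components therefore has dimension $m$ and maps onto $\mathcal W$. In particular, each component is the Zariski closure of a sheet over $W$. Let $\mathcal C$ be the union of the components that $\pi_+$ maps into $\mathcal W$. It contains exactly the good sheets over $W$, and $\iota(\mathcal C)=\mathcal C$.

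### E. The case of two good sheets

In this case $\pi_-:\mathcal C\to\mathcal W$ has degree two. On the normalization of $\mathcal C$, compose $\iota$ with the involution that exchanges the two sheets. The result is an algebraic automorphism $\sigma$. It acts as $\Phi$ on the open set $U$ given by the sheet $\tau_i=2$ over $W$, and so preserves the component $\mathcal C_0$ containing $U$.

The functions $\tau\circ\sigma^k$ are regular and nowhere zero on $\mathcal C_0$. They converge to $2$ uniformly on $U$.

A nowhere vanishing regular function is determined, up to a constant, by its orders along the finitely many boundary divisors of a normal compactification. This is the standard argument for the finite generation of units [18]. The logarithmic differentials of such functions therefore span a finite-dimensional space. The orders are residues, which are continuous linear functionals on this space.

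The forms $d\log(\tau\circ\sigma^k)$ tend to zero on compact subsets of $U$, and hence in this space. Their residues are integers, so they vanish for large $k$. Then $\tau\circ\sigma^k$ is constant, and so is $\tau$. This contradicts $d\tau\ne0$ in Lemma 5.

### F. The case in which all sheets are good

In this case
$$\pi_+\big(\pi_-^{-1}(\mathcal W)\big)\subset\mathcal W.\tag{17}$$
This is an algebraic statement over $F$, so it also holds over $\mathbb C_\ell$. Take the prime $\ell=|\eta|\in\{5,61\}$, and note that $\ell>n$. Choose $\varpi$ with $\varpi^n=\eta$ and put $\epsilon=|\varpi|_\ell=\ell^{-1/n}$.

The coefficient $\beta_2^*\in\{-6,75\}$ of $p_*$ is an $\ell$-adic unit. Consider the polydiscs
$$\mathbb D_\pm=\big\{p\in\mathcal P:\ |\beta_2\mp\beta_2^*|_\ell\le\epsilon^{1/2},\ \ |\beta_j|_\ell\le\epsilon^{-1/2}\ \text{for }3\le j<n\big\}.$$
Below, $O(\epsilon^r)$ denotes an analytic function on $\mathbb D_\pm$ of norm at most $\epsilon^r$.

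For an $n$-th root of unity $\omega$, substitute $b=\varpi\omega B$ and $\tau=\varpi^{n-1}T$ in (5). For $|T|_\ell\le1$ the equations become
$$B^n=1+O(\epsilon^{n-2}),\qquad \beta_2T=n\omega^{n-1}B^{n-1}+O(\epsilon^{n-3/2}).$$
Hensel's lemma gives an analytic solution with $B=1+O(\epsilon^{n-2})$. By (16), it defines a map $\Phi_\omega:\mathbb D_\pm\to\mathbb D_\mp$ with
$$\beta_j\mapsto-\beta_j+2\tbinom nj(\varpi\omega)^{n-j}+O(\epsilon^{n-3/2}).$$

Now let $\omega$ be primitive, and put $\Psi_i=\Phi_{\omega^i}\circ\Phi_1$ for $1\le i\le n-2$. By (17), each $\Psi_i$ preserves $\mathcal W\cap\mathbb D_+$. It acts by
$$\beta_j\mapsto\beta_j+d_{ij}+O(\epsilon^{n-3/2}),\qquad d_{ij}=2\tbinom nj\varpi^{n-j}\big(\omega^{i(n-j)}-1\big).$$
After $\mathbb D_+$ is scaled to the unit polydisc, $\|\Psi_i-\mathrm{id}\|\le\epsilon^{3/2}$. Both $(n,\ell)=(4,5)$ and $(6,61)$ satisfy $3/(2n)>1/(\ell-1)$. By Theorem 2,
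$$\Gamma(k_1,\dots,k_{n-2})=\Psi_1^{k_1}\circ\dots\circ\Psi_{n-2}^{k_{n-2}}(p_*)$$
extends analytically to the unit polydisc.

The $i$-th partial derivative of $\Gamma$ at $0$ is $\sum_{r\ge1}(-1)^{r-1}\Delta_i^r(\mathrm{id})(p_*)/r$, where $\Delta_i$ belongs to $\Psi_i$. The operator $\Delta_i$ kills constants, and $\|\Delta_i\|^{r-1}\le|r|_\ell$. So this derivative has entries $d_{ij}+O(\epsilon^{n-3/2})$.

Divide coordinate $j$ by $2\binom nj\varpi^{n-j}$. The Jacobian is then within $\epsilon^{1/2}$ of the matrix $(\omega^{ir}-1)_{1\le i,r\le n-2}$. The determinant of that matrix is the Vandermonde determinant of $1,\omega,\dots,\omega^{n-2}$, which is a unit. So $D\Gamma(0)$ is invertible.

Let a polynomial $\varphi$ vanish on $\mathcal W$. Then $\varphi\circ\Gamma$ vanishes at all tuples of nonnegative integers, and hence identically by Strassmann's theorem. Since $D\Gamma(0)$ is invertible, $\varphi=0$. This contradicts $\dim\mathcal W=m<2m$.

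Both cases are impossible, so $\mathcal K$ is not semialgebraic for $n=4,6$.

### G. Finite families of barrier functions

Invariance gives $\mathcal S\subset\mathcal K$. The closure $\overline{\mathcal S}\subset\mathcal K$ is semialgebraic, respectively definable, so it differs from $\mathcal K$. By Lemma 3, $\mathcal K$ is the closure of its interior. Hence the open set $\operatorname{int}\mathcal K\setminus\overline{\mathcal S}$ is nonempty. ∎

## IV. Numerical Example

Consider one position axis of a quadrotor with snap as the input, so that $n=4$. Let $|y|\le5\,\mathrm m$, $u_{\max}=30\,\mathrm{m/s^4}$ and $w_{\max}=6\,\mathrm{m/s^4}$. This is already the normalization of Section III.

The grazing motion is $y_*=t^4-6t^2+5$ on $[-1,1]$ and has period $4\,\mathrm s$. It meets the upper wall in the state $(5,0,-12,0)$. In the coordinates $(\beta_2,\beta_3)$,
$$D\Phi(p_*)=\begin{bmatrix}11&18\\20/3&11\end{bmatrix},$$
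with eigenvalues $11\pm2\sqrt{30}\approx21.95$ and $0.0455$.

On $[0,2]$, the spline $\psi_1$ is a positive multiple of
$$-t^3+\tfrac{6+\sqrt{30}}2\,t^2-(5+\sqrt{30})\,t+\tfrac{6+\sqrt{30}}2.$$
By (7), every safe state of the form $(5,0,x_3,x_4)$ satisfies
$$x_4+\tfrac{\sqrt{30}}3\,(x_3+12)\ge0.\tag{18}$$
Near $(x_3,x_4)=(-12,0)$, the boundary of this slice of $\mathcal K$ is the curve $W$, which is tangent to the boundary of (18). The curve is analytic, but by Parts D–F no nonzero polynomial vanishes on it.

The state $(5,0,-12,-1)$ shows that one barrier function per wall is no longer enough. Full downward input against the worst disturbance gives $5-6t^2-t^3/6-t^4\le5$. Full upward input gives $5-6t^2-t^3/6+t^4$, whose minimum for $t\ge0$ is about $-4.915$. So either wall alone can be avoided. The state violates (18), however, so no controller can avoid both walls for all disturbances.

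## V. Conclusions

For an integrator chain in a position corridor, with symmetric bounds on the input and the disturbance, the maximal safe set has a finite algebraic description exactly up to order three. From order four on, finitely many semialgebraic barrier functions that certify safety must exclude an open set of safe states, however their parameters are chosen. From order eight on, this remains true when exponentials and logarithms are allowed.

The theorem does not say how small the excluded set can be made. It does not cover asymmetric input bounds, and for $4\le n\le7$ it does not rule out descriptions in $\mathbb R_{\rm an,exp}$.
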